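\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prelemma}{Lemma}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bX}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Vh}{\widehat V}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{When Can Residuals Replace the Errors?\\ A Minimax Perspective on Robust Variance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
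\maketitle

\begin{abstract}
Robust standard errors imitate an infeasible oracle: the sandwich formula evaluated at the true errors. This paper determines the regression designs in which the imitation can succeed when clusters are independent and their covariance matrices are completely unrestricted.

The answer depends on two numbers computed from the design, the value $\kappa$ of a convex program and an $\ell_1$ leverage $\lambda$. With Gaussian errors, in every finite sample, the minimax mean squared error relative to the oracle lies between $\kappa/128$ and $\kappa$. A constrained version of the program gives the exact minimax value among unbiased estimators. Some feasible estimator is uniformly first-order equivalent to the oracle and converges at its rate if and only if $\kappa$ is bounded and $\lambda\to0$. The lower bounds cover all estimators. Our bounds on the distance between the proposed quadratic estimators and the oracle need only finite variances.

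For Gaussian designs with $d$ regressors and $G$ clusters of any common size, the criterion holds if and only if $\limsup d/G<1$. Cross-cluster residual products cannot be dispensed with. In a balanced panel with three regressors, bounded error variances and clusters of size at least proportional to $G$, no weighting of within-cluster products is uniformly consistent, while a simple cross-cluster estimator matches the oracle.
\end{abstract}

\section{Introduction}\label{sec:intro}

A robust standard error is meant to spare the researcher a model for the error covariance. The estimators of Eicker (1963), White (1980) and Liang and Zeger (1986) are justified in two steps. If the errors were observed, the sandwich formula would be unbiased, and it would be consistent under Lindeberg's condition whatever the cluster sizes, the dependence within clusters or the number of controls. We call this infeasible estimator the \emph{oracle}. The second step substitutes residuals for errors, possibly after the leverage corrections of MacKinnon and White (1985) or Bell and McCaffrey (2002).

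Restrictions enter at the second step. As Chen (2026a) emphasizes, each residual contains errors from other clusters. Chen treats the removal of these spillovers as an inverse problem, proposes its minimum-norm solution, the Riesz estimator, and argues that cross-cluster residual products should be used. A companion paper shows that these products add nothing to identification (Chen, 2026b). Two questions remain. In which designs can residuals do the work of the errors, with no restriction on the covariance matrices? And are cross-cluster products ever needed for this?

Recent work gives sufficient conditions under restricted covariances. One line builds on the minimum-norm quadratic unbiased estimator of Rao (1970). It includes Cattaneo, Jansson and Newey (2018), D'Adamo (2019), Chen (2026a) and Jing and Mikusheva (2026). Another uses leave-out products (Kline, Saggio and S{\o}lvsten, 2020; Jochmans, 2022; Anatolyev and Ng, 2026; Koles\'ar et al., 2026). The consistency theorems bound error moments and limit cluster sizes or the strength of dependence, as does the fixed-dimensional theory of Hansen and Lee (2019). For a root-$n$ consistent coefficient, Chen (2026a) needs clusters of size $o(n^{1/3})$. The one-way result of Jing and Mikusheva (2026) has no such size restriction, but keeps the eigenvalues of every cluster covariance matrix away from zero and infinity. For unrestricted heteroskedasticity, P\"otscher and Preinerstorfer (2025) control the size of tests by enlarging critical values. Ahmed and Zaman (2014) minimize worst-case bias within a class of estimators. We know of no earlier necessary and sufficient condition for matching the oracle over all covariance matrices.

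This paper gives one. The oracle uses a single linear combination of each cluster's errors, its \emph{score}. We show that the worst-case problem depends only on the subspace of $\R^G$ along which the unknown coefficients can shift the $G$ scores. The relevant projection therefore acts on clusters' scores and differs from the OLS projection.

\paragraph{Contributions.}
\textit{First}, for Gaussian errors and every design, we find the minimax risk relative to the oracle. It is determined exactly among unbiased estimators and up to a universal constant among all estimators (Theorem~\ref{thm:minimax}). We then characterize the sequences of designs in which a feasible estimator is equivalent to the oracle (Theorem~\ref{thm:iff}). In those designs the nominal 5\% $t$-test has asymptotic size 5\%, where size is the supremum over all covariance matrices.

\textit{Second}, we show that cross-cluster residual products can be necessary for consistency, even with three regressors (Theorem~\ref{thm:within}). The impossibility covers CR0--CR3, the minimum-norm estimators computed from OLS residuals, and leave-cluster-out estimators.

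\textit{Third}, we find the dimension limits for Gaussian designs with equal cluster sizes $N$ (Theorem~\ref{thm:design}). Oracle equivalence is possible exactly when $\limsup d/G<1$. If only first-order equivalence is required, the threshold for $G-d$ is $\log G$ when $N/\log G\to\infty$. For fixed $N$ it is $G^{(N+4)/(2N+4)}$, up to an arbitrarily small power of $G$. With independent observations this is $n^{5/6}$.

Several ideas are borrowed. Reduction to a hardest one-dimensional subproblem follows Donoho and Liu (1991). Regressing scores on covariates is used by Fogarty (2018) and Abadie et al.\ (2020) to reduce design-based conservativeness. The duality for $\lambda$ appears in sparse recovery (Juditsky and Nemirovski, 2011). The logarithmic threshold reflects the link between random signs and Johnson--Lindenstrauss embeddings (Krahmer and Ward, 2011) and rests on a theorem of Alon (2009). Lemma~\ref{pre:construct} adapts the identity perturbation used in ellipsoid fitting (Kane and Diakonikolas, 2023).

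\paragraph{Organization.}
Section~\ref{sec:motivation} gives an example, and Section~\ref{sec:model} the model. Sections~\ref{sec:framework} and~\ref{sec:estimation} define the design indices and the estimators. Section~\ref{sec:theory} states the main results. Section~\ref{sec:limits} treats within-cluster estimators and dimension limits. Proofs are in the Appendix.

\section{Motivation}\label{sec:motivation}

Consider $G\ge4$ clusters of size $N$, with $G$ and $N$ even. In each cluster, half of the observations are early ($x_{gi}=0$) and half are late ($x_{gi}=1$). Half of the clusters have type $\varepsilon_g=1$ and half have type $\varepsilon_g=-1$. The regression is
\begin{equation}\label{eq:example}
y_{gi}=\beta x_{gi}+\gamma_1+\gamma_2\,\varepsilon_gx_{gi}+u_{gi}.
\end{equation}
The usual diagnostics are reassuring, since each diagonal block of the hat matrix has norm $2/G$.

Let $\iota_0,\iota_1\in\R^N$ be the indicators of the early and late halves, scaled to unit length. Put $U^j_g=\iota_j'U_g$ and $U^j=(U^j_g)_{g\le G}$. Up to a known constant, which we drop, $\widehat\beta-\beta=\one's$ with $s=(U^1-U^0)/\sqrt2$. The oracle is $\|s\|^2$. Let $\Pi$ project $\R^G$ onto the orthogonal complement of $\one$ and $\varepsilon$. The corresponding components of the OLS residuals are $\widehat U^0=(\Pi+\varepsilon\varepsilon'/G)U^0$ and $\widehat U^1=\Pi U^1$. Hence
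\[
\Vh_{\mathrm{CR0}}=s'\Pi s+\frac{(\varepsilon'U^0)^2}{2G}.
\]
The Riesz estimator is the unique unbiased estimator that is linear in within-cluster residual products (see Section~\ref{subsec:within}). Both projections above have constant diagonals, so
\begin{align*}
\Vh_{\mathrm{Riesz}}&=\frac{G}{2(G-1)}\|\widehat U^0\|^2+\frac{G}{2(G-2)}\big(\|\widehat U^1\|^2-2\widehat U^{0\prime}\widehat U^1\big)\\
&=\frac{G}{G-2}\,s'\Pi s+\frac{G}{2(G-1)}\Big\{\frac{(\varepsilon'U^0)^2}{G}-\frac{U^{0\prime}\Pi U^0}{G-2}\Big\}.
\end{align*}

Now let each error be a standard normal cluster effect plus independent standard normal noise. The cluster effect cancels from $s$, so $V=\Var(\one's)=G$. It does not cancel from $U^0_g$, which has variance $1+N/2$. If $G\to\infty$ and $N/G\to c$,
\[
\Vh_{\mathrm{CR0}}/V\xrightarrow{d}1+\tfrac c4\chi^2_1,\qquad
\Vh_{\mathrm{Riesz}}/V\xrightarrow{d}1+\tfrac c4(\chi^2_1-1).
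\]
At $c=20$, the ratio for 50 clusters of 1,000 observations, the Riesz estimator is negative with limiting probability about $0.63$.

The cause is that $\widehat\gamma_2$ converges more slowly than $\widehat\beta$, and its error enters every residual score. Bias correction subtracts the mean of this spillover and leaves its randomness. The feasible estimator $\frac{G}{G-2}s'\Pi s$ removes the spillover itself, and it does so with cross-cluster products.

\section{Econometric Model}\label{sec:model}

We use the clustered regression model of Chen (2026a),
\[
Y_g=X_g\beta+W_g\gamma+U_g,\qquad Y_g\in\R^{N_g},\quad\beta\in\R^k,\quad\gamma\in\R^\ell .
\]
The stacked $n\times d$ design $\bX=[X\ W]$, with $d=k+\ell$, has full column rank and is conditioned on. Write $\theta=(\beta',\gamma')'$, let $M$ be the residual-maker of $\bX$, and let $\widehat U=MY$. The $U_g$ are independent, with mean zero and covariance matrices $\Sigma_g$. Heteroskedastic independent observations are the case $N_g=1$.

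Fix $a\ne0$ and let $v=\widetilde X(\widetilde X'\widetilde X)^{-1}a$, where $\widetilde X$ is the residual of $X$ on $W$. Then
\[
a'(\widehat\beta-\beta)=\sum_{g=1}^Gs_g,\qquad s_g=v_g'U_g,\qquad p_g=\Var(s_g)=v_g'\Sigma_gv_g .
\]
Here $G$ counts the clusters with $v_g\ne0$. Any other clusters remain part of the data. The target and the oracle are
\[
V=\sum_gp_g,\qquad V_o=\sum_gs_g^2 .
\]
With Gaussian errors, $\E(V_o-V)^2=2\|p\|^2$. The oracle's relative error is thus of order $(G^\ast)^{-1/2}$, where $G^\ast=V^2/\|p\|^2$ is the effective number of clusters of Carter, Schnepel and Steigerwald (2017).

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix, and $\odot$ is the entrywise product. An estimator is any measurable function of $Y$ and the design.

\section{The Score Representation of the Variance Functional}\label{sec:framework}

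\subsection{Score design and quadratic estimators}

The \emph{score design} $Z$ is the $G\times d$ matrix with rows $v_g'\bX_g$. The residual scores $\widehat s_g=v_g'\widehat U_g$ satisfy
\[
\widehat s=s-Z(\widehat\theta-\theta).
\]
Let $r=\operatorname{rank}Z$ and $m=G-r$. Since $\one'Z=(a',0)$, we have $r\ge1$. Let $\Pi$ be the projection onto $\col(Z)^\perp$, and let $\bar h=\max_g(1-\Pi_{gg})$. Define
\[
\mathcal B=\{B\in\R^{G\times G}:B=B',\ BZ=0\},\qquad
\Vh_B=\widehat s\,'B\,\widehat s=\sum_{g,h}B_{gh}(v_g'\widehat U_g)(v_h'\widehat U_h).
\]
For $B\in\mathcal B$ we have $\Vh_B=s'Bs$, so the estimator depends on the errors only through the true scores. Put $b_g=B_{gg}-1$ and
\[
\rho(B)=\|B\odot B\|_{\op}+\tfrac12\|b\|^2 .
\]

\begin{lemma}[Distance from the oracle]\label{lem:quad}
For every $B\in\mathcal B$, without normality,
\[
\E|\Vh_B-V_o|\le\min\big\{2\sqrt{\rho(B)}\,\|p\|,\ 3\|B-I\|_{\max}V\big\},
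\]
and $\Vh_B$ is unbiased if $b=0$. With Gaussian errors, $\E(\Vh_B-V)^2\le2\rho(B)\|p\|^2$.
\end{lemma}

\subsection{Design indices}

\begin{definition}[Projection cost and $\ell_1$ score leverage]
\[
\kappa=\min_{B\in\mathcal B}\rho(B),\qquad
\kappa_u=\min_{B\in\mathcal B,\ b=0}\|B\odot B\|_{\op},\qquad
\lambda=\max_{0\ne y\in\col(Z)}\frac{\|y\|_\infty}{\|y\|_1}.
\]
We set $\kappa_u=\infty$ if its constraints cannot be met.
\end{definition}

Because $B\odot B$ is symmetric with nonnegative entries,
\begin{equation}\label{eq:perron}
\|B\odot B\|_{\op}=\max_{p\ge0,\ \|p\|=1}\ \sum_{g,h}B_{gh}^2\,p_gp_h .
\end{equation}
Both programs are therefore convex. Their minima are attained, since $\|B\odot B\|_{\op}\ge\|B\|_{\max}^2$.

\begin{lemma}[Bounds on the indices]\label{lem:bounds}
For every design:
\begin{enumerate}[(i)]
\item $G/(m+2)\le\kappa\le\rho(\Pi)\le1+r/2$, and $\kappa\le\kappa_u$.
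\item $\kappa_u\ge G/m$, with equality if $\Pi$ has constant diagonal. If $\bar h<1/2$, then $\kappa_u\le\{(1-\bar h)(1-2\bar h)\}^{-2}$.
\item $1/G\le\lambda\le\bar h$. There is a $G\times G$ matrix $L$, not necessarily symmetric, with $LZ=0$ and $\|L-I\|_{\max}\le\lambda$.
\end{enumerate}
\end{lemma}

A control supported on a single cluster gives a zero column of $Z$, because $v'W=0$. Nested fixed effects therefore do not raise $r$, and singular blocks $M_{gg}$ are no obstacle.

\section{Feasible Estimation and Numerical Implementation}\label{sec:estimation}

\subsection{Quadratic estimators}

All weights are $G\times G$ matrices, whatever the cluster sizes. The simplest choice is $B=\Pi$: regress $\widehat s$ on $Z$ and take the residual sum of squares. Equivalently, minimize the CR0 formula over the coefficients,
\[
\Vh_\Pi=\min_{t\in\R^d}\sum_g\{v_g'(Y_g-\bX_gt)\}^2 .
\]
If $\bar h<1/2$, an unbiased choice is $B=\Pi\diag(c)\Pi$ with $(\Pi\odot\Pi)c=\one$. This is Rao's construction applied to the score regression, and the leverage condition is that of Horn and Horn (1975). In general we use minimizers $B^\star$ and $B^\star_u$ of the programs for $\kappa$ and $\kappa_u$.

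\subsection{A correction for dominant clusters}\label{subsec:correction}

When a few scores dominate, large entries of $E=B^\star-I$ need not average out. The following step locates those scores and subtracts their contribution. It serves the general existence result, and its tuning is chosen for the proof. By Lemma~\ref{lem:quad}, weights with $\|B-I\|_{\max}\to0$ need no correction.

Take $L$ from Lemma~\ref{lem:bounds}(iii) and set $\widetilde s=L\widehat s$. Let $u_g=(B^\star\widehat s)_g$ if $|E_{gg}|\le1/2$, and $u_g=\widetilde s_g$ otherwise. Let $\widehat\sigma$ be the largest integer power of two not exceeding $(|\Vh_{B^\star}|+\|u\|_\infty^2)^{1/2}$. With $\tau=\lambda^{1/80}$, define
\begin{equation}\label{eq:corrected}
\widehat S=\{g:|u_g|>\tau^9\widehat\sigma,\ |\widetilde s_g|>\tau\widehat\sigma\},\qquad
\Vh_1=\Vh_{B^\star}-\sum_{g,h\in\widehat S}E_{gh}\widetilde s_g\widetilde s_h .
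\end{equation}

\section{Minimax and Asymptotic Theory}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Unrestricted Gaussian errors]\label{as:gauss}
The $U_g$ are independent $\mathcal N(0,\Sigma_g)$. The model $\mathcal P$ contains all $\theta\in\R^d$ and all positive semidefinite $\{\Sigma_g\}$ with $V>0$.
\end{assumption}

The worst-case risk of an estimator, in units of the oracle's risk, is
\[
\mathcal R(\Vh)=\sup_{\mathcal P}\frac{\E(\Vh-V)^2}{\E(V_o-V)^2}.
\]

\begin{definition}[Oracle equivalence]\label{def:equiv}
Along a sequence of designs, $\Vh$
\begin{enumerate}[(a)]
\item is \emph{first-order equivalent} if $\sup_{\mathcal P}\PP(|\Vh-V_o|>\epsilon V)\to0$ for every $\epsilon>0$;
\item has the \emph{oracle rate} if $\lim_{C\to\infty}\limsup\sup_{\mathcal P}\PP\big(|\Vh/V-1|>C/\sqrt{G^\ast}\big)=0$.
\end{enumerate}
It is \emph{oracle equivalent} if it has both properties.
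\end{definition}

Property (a) is the same as $\Vh/V_o\to1$ in probability, uniformly over $\mathcal P$. Indeed $V_o/V$ has mean one, and $\E e^{-tV_o/V}\le(1+2t)^{-1/2}$ keeps it uniformly away from zero in probability.

\subsection{Main Results}

\begin{theorem}[Finite-sample minimax risk]\label{thm:minimax}
Under Assumption~\ref{as:gauss}, the following hold for every design.
\begin{enumerate}[(i)]
\item The infimum of $\mathcal R(\Vh)$ over all estimators that are unbiased on $\mathcal P$ equals $\kappa_u$. When finite, it is attained by $\Vh_{B^\star_u}$.
\item Every estimator satisfies $\sup_{\mathcal P}\PP\big(|\Vh-V|\ge\tfrac14\sqrt\kappa\,\|p\|\big)\ge\tfrac14$. Consequently
\[
\kappa/128\le\inf_{\Vh}\mathcal R(\Vh)\le\mathcal R(\Vh_{B^\star})\le\kappa .
\]
\end{enumerate}
\end{theorem}

The estimator $\Vh_{B^\star_u}$ has at least $G^\ast/\kappa_u$ Satterthwaite degrees of freedom under every covariance structure. No unbiased estimator guarantees a larger share of $G^\ast$. In this sense $1/\kappa_u$ replaces the classical fraction $(n-d)/n$.

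The key step is that the sum in \eqref{eq:perron} is concave in the \emph{squared} variances $p_g^2$, while the oracle's risk is linear in them. The choice of weights and the choice of heteroskedasticity can then be interchanged.

\begin{theorem}[When residuals can replace the errors]\label{thm:iff}
Under Assumption~\ref{as:gauss}, consider any sequence of designs.
\begin{enumerate}[(i)]
\item An estimator with the oracle rate exists if and only if $\kappa=O(1)$.
\item Every estimator satisfies $\sup_{\mathcal P}\PP(|\Vh-V_o|>\lambda^{3/2}V/8)\ge1/4$. First-order equivalence thus requires $\lambda\to0$, which implies $G\to\infty$ and $m/\log G\to\infty$.
\item An oracle equivalent estimator exists if and only if
\[
\boxed{\ \kappa=O(1)\quad\text{and}\quad\lambda\to0.\ }
\]
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:bounds}, the criterion reduces to $\lambda\to0$ if $r$ is bounded or if $\limsup\bar h<1/2$. It always holds if $\bar h\to0$.

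\begin{corollary}[Inference]\label{cor:t}
\leavevmode
\begin{enumerate}[(i)]
\item Under Assumption~\ref{as:gauss}, let $\Vh$ be first-order equivalent and let $0<\alpha\le0.08$. Then
\[
\sup_{\mathcal P}\PP\Big(|a'(\widehat\beta-\beta)|>\Phi^{-1}(1-\alpha/2)\max(\Vh,0)^{1/2}\Big)\to\alpha .
\]
\item Without normality, suppose that $\{s_g/\sqrt V\}$ satisfies Lindeberg's condition and that $\rho(B)/G^\ast\to0$. Then $\Vh_B/V\xrightarrow{p}1$ and $\Vh_B^{-1/2}a'(\widehat\beta-\beta)\xrightarrow{d}\mathcal N(0,1)$. If the number of regressors is bounded, this holds for $\Vh_\Pi$ under Lindeberg's condition alone.
\end{enumerate}
\end{corollary}

Since (i) is uniform in $\{\Sigma_g\}$, the size bound persists when these matrices are random. It therefore covers normal scale mixtures without finite moments, such as Cauchy errors.

\section{Within-Cluster Estimators and Dimension Limits}\label{sec:limits}

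\subsection{Cross-cluster products are necessary}\label{subsec:within}

Call an estimator \emph{within-cluster} if it is a sum over $g$ of quadratic forms in $(Y_g,\widehat U_g)$, with coefficients that depend on the design in any way. This class contains CR0--CR3 and the leave-cluster-out estimators.

It also contains the minimum-norm estimators. Their weight matrix is the unique solution of the unbiasedness equations that has the form $M\Lambda M$ with $\Lambda$ block diagonal (see Koles\'ar et al., 2026, Lemma 2.1; Jing and Mikusheva, 2026, Section 2.2). Hence the full Riesz estimator equals $\sum_g\widehat U_g'\Lambda_g\widehat U_g$.

\begin{theorem}[Failure of within-cluster estimators]\label{thm:within}
Consider design \eqref{eq:example} with $G\to\infty$ and $\liminf N/G>0$. Let the errors be Gaussian, with the same covariance matrix in all clusters, equal to one of
\[
\Sigma^{(0)}=I_N,\qquad\Sigma^{(1)}=I_N+\one\one',\qquad\Sigma^{(2)}=I_N+\tfrac N2\iota_0\iota_0' .
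\]
No sequence of within-cluster estimators has $\Vh/V\xrightarrow{p}1$, uniformly in $\theta$, in all three cases. In the same design $\frac G{G-2}\Vh_\Pi$ is unbiased and oracle equivalent over $\mathcal P$, with risk $\kappa_u=G/(G-2)$.
\end{theorem}

In all three cases the error variances lie in $[1,2]$ and $G^\ast=G$. The failure requires neither extreme heteroskedasticity nor high leverage.

\subsection{How many regressors can be allowed}

\begin{assumption}[Gaussian design]\label{as:design}
There are $G\to\infty$ clusters of a common size $N\ge1$, which may depend on $G$. The rows of $\bX$ are i.i.d.\ $\mathcal N(0,\Omega)$, where $\Omega$ is any nonsingular $d\times d$ matrix and $d\le n$.
\end{assumption}

Then $m=\max(G-d,0)$ almost surely. The covariance matrices may depend on the realized design. In Definition~\ref{def:equiv}, each supremum is taken given the design and then averaged over it.

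\begin{theorem}[Dimension thresholds]\label{thm:design}
Let Assumptions~\ref{as:gauss} and~\ref{as:design} hold.
\begin{enumerate}[(i)]
\item An oracle equivalent estimator exists if and only if $\limsup d/G<1$.
\item If $N/\log G\to\infty$ and $d/G\to\phi<1$, then $\kappa$ and $\kappa_u$ converge in probability to $1/(1-\phi)$.
\item If $N/\log G\to\infty$, a first-order equivalent estimator exists if and only if $m/\log G\to\infty$.
\item Let $N$ be fixed and $\varsigma=(N+4)/(2N+4)$. A first-order equivalent estimator exists if $m\ge G^{\varsigma+\epsilon}$ for some $\epsilon>0$. None exists if $m=O(G^{\varsigma})$.
\end{enumerate}
Each existence statement is achieved by some $\Vh_B$ with $\|B-I\|_{\max}\xrightarrow{p}0$, and in (i) also $\rho(B)=O_p(1)$.
\end{theorem}

By Lemma~\ref{lem:quad}, these estimators satisfy $\Vh_B-V_o=o_p(V)$ for all errors allowed in Section~\ref{sec:model}. Part (ii) says that each regressor costs one \emph{cluster} degree of freedom, however small $d/n$ is.

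The lower bounds in Theorems~\ref{thm:minimax}, \ref{thm:iff} and~\ref{thm:design} use unbounded coefficients and unbounded eigenvalue ratios. They do not conflict with consistency results that bound these quantities. They show when such bounds cannot be removed.

\section{Conclusion}\label{sec:conclusion}

When covariance matrices are unrestricted, the cost of not observing the errors is governed by the regression of cluster scores on the score design. With Gaussian errors, residuals can replace the errors, to first order and in rate, exactly when $\kappa$ is bounded and $\lambda$ vanishes. In general the estimators that achieve this must combine residuals across clusters.

Two gaps remain. We have not characterized first-order equivalence alone for arbitrary designs with $\kappa\to\infty$. Also, Theorem~\ref{thm:design}(iv) determines the exponent of its threshold but not possible subpolynomial factors.

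\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abadie, A., S. Athey, G. Imbens and J. Wooldridge (2020). Sampling-based versus design-based uncertainty in regression analysis. \emph{Econometrica} 88.
\item Ahmed, M. and A. Zaman (2014). A minimax bias estimator for OLS variances under heteroskedasticity. arXiv:1405.0716.
\item Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18.
\item Anatolyev, S. and C. F. Ng (2026). Many covariate and cluster robust estimation and inference. As described in Chen (2026a) and Koles\'ar et al.\ (2026).
\item Bakirov, N. and G. Sz\'ekely (2006). Student's $t$-test for Gaussian scale mixtures. \emph{J. Math. Sci.} 139.
\item Bell, R. and D. McCaffrey (2002). Bias reduction in standard errors for linear regression with multi-stage samples. \emph{Survey Methodology} 28.
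\item Carter, A., K. Schnepel and D. Steigerwald (2017). Asymptotic behavior of a $t$-test robust to cluster heterogeneity. \emph{Rev. Econ. Stat.} 99.
\item Cattaneo, M., M. Jansson and W. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{JASA} 113.
\item Chen, Y. (2026a). Robust variance estimation in linear regression: a projection-geometry perspective. arXiv:2609.01804.
\item Chen, Y. (2026b). Covariance identification from regression residuals. arXiv:2610.41722.
\item D'Adamo, R. (2019). Cluster-robust standard errors for linear regression models with many controls. arXiv:1806.07314.
\item Davidson, K. and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1.
\item Donoho, D. and R. Liu (1991). Geometrizing rates of convergence, III. \emph{Ann. Statist.} 19.
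\item Eicker, F. (1963). Asymptotic normality and consistency of the least squares estimators for families of linear regressions. \emph{Ann. Math. Statist.} 34.
\item El Karoui, N. (2010). The spectrum of kernel random matrices. \emph{Ann. Statist.} 38.
\item Fogarty, C. (2018). On mitigating the analytical limitations of finely stratified experiments. \emph{JRSS B} 80.
\item Hansen, B. and S. Lee (2019). Asymptotic theory for clustered samples. \emph{J. Econometrics} 210.
\item Horn, S. and R. Horn (1975). Comparison of estimators of heteroscedastic variances in linear models. \emph{JASA} 70.
\item Ibragimov, R. and U. M\"uller (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{JBES} 28.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Jing, B. and A. Mikusheva (2026). Variance estimation with multi-way clustering and many regressors. arXiv:2612.28905.
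\item Jochmans, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. \emph{JASA} 117.
\item Juditsky, A. and A. Nemirovski (2011). On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. \emph{Math. Program.} 127.
\item Kane, D. and I. Diakonikolas (2023). A nearly tight bound for fitting an ellipsoid to Gaussian random points. \emph{COLT}.
\item Kline, P., R. Saggio and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88.
\item Koles\'ar, M., P. Min, W. Wang and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.
\item Krahmer, F. and R. Ward (2011). New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property. \emph{SIAM J. Math. Anal.} 43.
\item Liang, K.-Y. and S. Zeger (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73.
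\item MacKinnon, J. and H. White (1985). Some heteroskedasticity-consistent covariance matrix estimators with improved finite sample properties. \emph{J. Econometrics} 29.
\item Marchal, O. and J. Arbel (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electron. Commun. Probab.} 22.
\item P\"otscher, B. and D. Preinerstorfer (2025). Valid heteroskedasticity robust testing. \emph{Econometric Theory} 41.
\item Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. \emph{JASA} 65.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8.
\item White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica} 48.
\end{list}}

\appendix
\section*{Appendix}
\numberwithin{equation}{section}

\section{Preliminary Lemmas}

\subsection{Published results}

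\begin{enumerate}[(F1)]
\item Let $F(B,w)$ be continuous, convex in $B$ on a convex set, and concave in $w$ on a compact convex set. Then $\inf_B\sup_wF=\sup_w\inf_BF$ (Sion, 1958).
\item A polynomial $F$ of degree at most $j$ in Gaussian variables has $\|F\|_{L^q}\le(q-1)^{j/2}\|F\|_{L^2}$ for $q\ge2$. For fixed $j$, convergence to zero in probability implies convergence in $L^2$ (Janson, 1997, Chapters 5--6).
\item The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
\item There is $c>0$ with the following property. If a $G\times G$ matrix has diagonal entries at least $1/2$ and other entries at most $\epsilon$ in absolute value, where $1/(2\sqrt G)\le\epsilon<1/4$, then its rank is at least $c\log G/\{\epsilon^2\log(1/\epsilon)\}$ (Alon, 2009, Theorem 1.1).
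\item If $\Gamma$ is $G\times m$ standard Gaussian and $m\asymp G\to\infty$, then $\|m^{-2}(\Gamma\Gamma')\odot(\Gamma\Gamma')-I-\one\one'/m\|_{\op}\xrightarrow{p}0$ (El Karoui, 2010, Theorem 2.1, with kernel $x^2$).
\item For $G\ge2$ independent centered normal variables with arbitrary variances, not all zero, the two-sided one-sample Student test of level $\alpha\le2\Phi(-\sqrt3)\approx0.083$ rejects with probability at most $\alpha$ (Bakirov and Sz\'ekely, 2006; Ibragimov and M\"uller, 2010, Theorem 1).
\item A $\mathrm{Beta}(a_1,a_2)$ variable is sub-Gaussian with variance proxy at most $1/\{4(a_1+a_2+1)\}$ (Marchal and Arbel, 2017).
\end{enumerate}

\subsection{Information about the score variances}

Complete each nonzero $v_g$ to a basis of $\R^{N_g}$. In these coordinates the data are
\begin{equation}\label{eq:coords}
z=Z\theta+s,\qquad z_\perp=Z_\perp\theta+s_\perp,
\end{equation}
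where $z_g=v_g'Y_g$ and $z_\perp$ collects all other coordinates. The change of variables acts cluster by cluster. So for any nonzero $p\ge0$ and $t'>0$, there are $\{\Sigma_g\}$ under which $s\sim\mathcal N(0,\diag p)$ and $s_\perp\sim\mathcal N(0,t'I)$ are independent. Denote this choice by $\Sigma(p,t')$.

For $p>0$ and $\delta\in\R^G$, write $P=\diag p$ and $\Delta=\diag\delta$. Let the columns of $Q$ be any basis of $\col(Z)^\perp$, and set
\[
K_p=Q(Q'PQ)^{-1}Q',\qquad J_p(\delta)=\tr(K_p\Delta K_p\Delta),
\]
with $K_p=0$ if $m=0$. If $\tilde p\ge p$, then $0\preceq K_{\tilde p}\preceq K_p$. Replacing one factor at a time gives
\begin{equation}\label{eq:mono}
J_{\tilde p}(\delta)\le J_p(\delta).
\end{equation}

\begin{prelemma}[Two-point bound]\label{pre:two}
Let $p^0,p^1>0$, $\delta=p^1-p^0$ and $J=J_{p^0}(\delta)<1$. For every $\eta>0$ there are laws $\PP_0,\PP_1$ of $Y$, each $\PP_i$ a mixture of members of $\mathcal P$ with score variances $p^i$, such that
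\[
\chi^2(\PP_1\|\PP_0)\le(1-J)^{-1/2}-1+\eta .
\]
If $J<3/4$, every estimator has $\sup\PP(|\Vh-V|\ge|\one'\delta|/2)\ge1/4$, where the supremum is over members of $\mathcal P$ with $p\in\{p^0,p^1\}$.
\end{prelemma}

\begin{proof}
Use $\Sigma(p^i,t')$ and draw $\theta\sim\mathcal N(0,tI)$. Under both mixtures $z_\perp$ has the same law. Given $z_\perp$, the vector $z$ is normal with the same mean under both, and with covariance $P^i+ZSZ'$, where $S=(I/t+Z_\perp'Z_\perp/t')^{-1}$.

Let $K=(P^0+ZSZ')^{-1}$, and let $\mu_j$ be the eigenvalues of $K^{1/2}\Delta K^{1/2}$. When $\sum_j\mu_j^2<1$, direct integration gives
\[
1+\chi^2(\PP_1\|\PP_0)=\prod_j(1-\mu_j^2)^{-1/2}\le\{1-\tr(K\Delta K\Delta)\}^{-1/2}.
\]
Write $P=P^0$. As $t'\to\infty$, $K\to(P+tZZ')^{-1}$. As $t\to\infty$, the matrix $P^{1/2}(P+tZZ')^{-1}P^{1/2}$ tends to the projection onto $\col(P^{-1/2}Z)^\perp=\col(P^{1/2}Q)$. Hence $K$ can be made arbitrarily close to $K_{p^0}$, which proves the first claim.

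If $J<3/4$, we can arrange $\chi^2\le1$, so the total variation distance is at most $1/2$. The events $\{|\Vh-\one'p^i|<|\one'\delta|/2\}$, $i=0,1$, are disjoint. The two error probabilities therefore sum to at least $1/2$.
\end{proof}

\subsection{Gaussian designs}

Let $\xi_1,\dots,\xi_G$ be i.i.d.\ $\chi^2_N/N$. Put $\nu_g=\sqrt{\xi_g}$, $D_\nu=\diag\nu$, $\omega=\xi/\one'\xi$ and $\Pi_\nu=I-\nu\nu'/\|\nu\|^2$. Let $\Gamma$ be an independent $G\times m$ standard Gaussian matrix with rows $\Gamma_g'$, where $m=\max(G-d,0)$.

\begin{prelemma}[Law of the score design]\label{pre:law}
Under Assumption~\ref{as:design}, $\col(Z)^\perp$ is distributed as the column space of
\[
Q=D_\nu^{-1}\Pi_\nu\Gamma=(I-\one\omega')D_\nu^{-1}\Gamma .
\]
\end{prelemma}

\begin{proof}
For orthogonal $O$, replacing $\bX$ by $O\bX$ preserves its law and replaces $v$ by $Ov$. So the line through $v$ is uniform, and given this line, $\col(\bX)$ is a uniform $d$-dimensional subspace containing it. The scale of $v$ does not affect $\col(Z)$. We may therefore take $v\sim\mathcal N(0,I_n/N)$ and $\nu_g=\|v_g\|$, and let $\col(\bX)$ be spanned by $v$ and $d-1$ independent standard Gaussian vectors.

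The map $y\mapsto(v_g'y_g/\nu_g)_g$ sends $v$ to $\nu$. It sends the other vectors to independent $\mathcal N(0,I_G)$ vectors $\zeta_j$. Thus $\col(Z)=D_\nu\operatorname{span}(\nu,\zeta_1,\dots,\zeta_{d-1})$. Its complement is $D_\nu^{-1}$ times a uniform $m$-dimensional subspace of $\nu^\perp$.
\end{proof}

The objects $\mathcal B$, $\kappa$, $\kappa_u$, $\lambda$ and $J_p$ depend only on $\col(Z)$, so we may work with this representation.

\begin{prelemma}[Weights close to the identity]\label{pre:construct}
Suppose $m\to\infty$, and let $\epsilon_G=(\sqrt G/m)(G/m)^{2/N}$. There are $B\in\mathcal B$ and events $\mathcal E$ with $\PP(\mathcal E)\to1$ such that, for every $q\ge2$,
\[
\max_{g,h}\|1_{\mathcal E}(B-I)_{gh}\|_{L^q}\le C_q\,\epsilon_G ,
\]
where $C_q$ depends only on $q$.
\end{prelemma}

\begin{proof}
We seek a symmetric $A$ with $\Gamma A\Gamma'$ close to $\diag\xi$, and then set $B=QAQ'$.

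\emph{Step 1: Clusters with small weights.} Let $c=e^{-1}\{m/(4G)\}^{2/N}$ and $S=\{g:\xi_g<c\}$. Chernoff's bound gives $\PP(\xi_g<c)\le(ec)^{N/2}=m/(4G)$. Let $\Gamma_S$ collect the rows in $S$. Let $\mathcal E$ be the event that $|S|\le m/2$, that $\one'\xi\ge G/2$, and that all singular values of $\Gamma_S$ are at least $\sqrt m/5$. By Chebyshev's inequality and (F3), $\PP(\mathcal E)\to1$.

Condition on $(\xi,\Gamma_S)$ in $\mathcal E$. With $\Gamma_S^+=\Gamma_S'(\Gamma_S\Gamma_S')^{-1}$, put
\[
A_1=\Gamma_S^+\diag(\xi_S)\Gamma_S^{+\prime},
\]
or $A_1=0$ if $S$ is empty. Then $\Gamma_SA_1\Gamma_S'=\diag(\xi_S)$, $0\le\tr A_1\le13$ and $\|A_1\|_F\le25/\sqrt m$. Also $\|A_1\Gamma_g\|\le5\xi_g/\sqrt m$ for $g\in S$.

\emph{Step 2: The other clusters.} Let the $m'=m-|S|\ge m/2$ columns of $O$ be an orthonormal basis of $\ker\Gamma_S$, and let $y_g=O'\Gamma_g/\sqrt{m'}$. Then $y_g=0$ for $g\in S$, and the other $y_g$ are i.i.d.\ $\mathcal N(0,I/m')$. With $f_j=\xi_j-\tr A_1$, define
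\[
A_2=\sum_{j\notin S}f_j(y_jy_j'-I/m'),\qquad A=A_1+OA_2O'/m',\qquad F=\Gamma A\Gamma'-\diag\xi .
\]
If $g,h\in S$, then $F_{gh}=0$. If $g\in S$ and $h\notin S$, then $F_{gh}/(\nu_g\nu_h)$ is centered normal with standard deviation at most $5/\sqrt m$, because $\nu_g\le\nu_h$.

If $g,h\notin S$, then $F_{gh}$ is the sum of three terms:
\begin{itemize}
\item $\Gamma_g'A_1\Gamma_h-1\{g=h\}\tr A_1$. Its $L^2$ norm is at most $\sqrt2\|A_1\|_F$.
\item $\sum_{j\notin S\cup\{g,h\}}f_j\,y_g'(y_jy_j'-I/m')y_h$. Given $y_g$ and $y_h$, the summands are independent and centered, with variances at most $2f_j^2\|y_g\|^2\|y_h\|^2/m'^2$. The $L^2$ norm is at most $C\|f\|/m$.
\item A remainder, equal to $f_g(\|y_g\|^4-\|y_g\|^2/m'-1)$ if $g=h$, and to $\sum_{j\in\{g,h\}}f_j(\|y_j\|^2-1/m')\,y_g'y_h$ otherwise. Its $L^2$ norm is at most $C(|f_g|+|f_h|)/\sqrt m$.
\end{itemize}
Each term is a polynomial of degree at most four in Gaussian variables. By (F2) the same bounds hold in $L^q$, with constants $C_q$.

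Now integrate over $(\xi,\Gamma_S)$. All moments of $\xi_j$ are bounded uniformly in $N$. Moreover $m^{-1/2}\le\sqrt G/m$, and $\nu_g\nu_h\ge c$ for $g,h\notin S$. Hence every entry of $\widetilde E=D_\nu^{-1}FD_\nu^{-1}$ satisfies $\|1_{\mathcal E}\widetilde E_{gh}\|_{L^q}\le C_q\epsilon_G$.

\emph{Step 3: Centering.} The matrix $B=QAQ'=(I-\one\omega')(I+\widetilde E)(I-\omega\one')$ lies in $\mathcal B$, and
\begin{equation}\label{eq:center}
B-I=(I-\one\omega')\widetilde E(I-\omega\one')-\one\omega'-\omega\one'+\|\omega\|^2\one\one' .
\end{equation}
On $\mathcal E$ we have $0\le\omega_j\le2\xi_j/G$. Minkowski's and H\"older's inequalities bound the $L^q$ norm of each entry on $\mathcal E$ by $C_q(\epsilon_G+1/G)$. Finally, $1/G\le\epsilon_G$.
\end{proof}

\section{Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
We have $\Vh_B-V_o=\sum_gb_gs_g^2+\sum_{g\ne h}B_{gh}s_gs_h$. The first sum has expected absolute value at most $\sum_g|b_g|p_g$. By independence, the second has mean zero and variance $2\sum_{g\ne h}B_{gh}^2p_gp_h$. Therefore
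\[
\E|\Vh_B-V_o|\le\big(\|b\|+\sqrt{2\|B\odot B\|_{\op}}\big)\|p\|\le2\sqrt{\rho(B)}\,\|p\|.
\]
Bounding each coefficient by $\|B-I\|_{\max}$ gives instead $(1+\sqrt2)\|B-I\|_{\max}V$. The bias is $b'p$. Under normality the variance is $2p'(B\odot B)p$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
(i) If $m=0$, then $\mathcal B=\{0\}$ and $\kappa=G/2$. Otherwise let $t=\tr B$. Since $\operatorname{rank}B\le m$,
\[
\|B\odot B\|_{\op}\ge\|B\|_F^2/G\ge t^2/(mG),\qquad\|b\|^2\ge(t-G)^2/G .
\]
Minimizing over $t$ gives $\rho(B)\ge G/(m+2)$. The row sums of $\Pi\odot\Pi$ are $\Pi_{gg}\le1$, and $\sum_g(1-\Pi_{gg})^2\le r$. So $\rho(\Pi)\le1+r/2$. The inequality $\kappa\le\kappa_u$ is immediate.

(ii) The lower bound is the case $t=G$ above. If $\Pi$ has constant positive diagonal, $(G/m)\Pi$ attains it. If $\bar h<1/2$, then $\Pi\odot\Pi$ is diagonally dominant, with margin $\Pi_{gg}(2\Pi_{gg}-1)\ge(1-\bar h)(1-2\bar h)$. The solution of $(\Pi\odot\Pi)c=\one$ thus has $\|c\|_\infty\le\{(1-\bar h)(1-2\bar h)\}^{-1}$. The matrix $B=\Pi\diag(c)\Pi$ has unit diagonal, and $B\odot B$ has row sums $(B^2)_{gg}\le\|c\|_\infty^2$.

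(iii) The bound $\lambda\ge1/G$ is clear. For $y\in\col(Z)$ we have $y=(I-\Pi)y$ and $\|I-\Pi\|_{\max}=\bar h$, so $\lambda\le\bar h$. The functional $y\mapsto y_g$ has norm at most $\lambda$ on $(\col(Z),\|\cdot\|_1)$. By the Hahn--Banach theorem it equals $c_g'y$ there, for some $c_g$ with $\|c_g\|_\infty\le\lambda$. Let $I-L$ have rows $c_g'$.
\end{proof}

\section{Proof of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bounds follow from Lemma~\ref{lem:quad}.

\emph{Step 1: A hardest variance pattern.} For $w$ in the probability simplex of $\R^G$, let
\[
F(B,w)=\sum_{g,h}B_{gh}^2\sqrt{w_gw_h}+\tfrac12\|b\|^2 .
\]
This function is convex in $B$ and concave in $w$. By \eqref{eq:perron}, $\max_wF(B,w)=\rho(B)$. By (F1), $\kappa=\sup_w\inf_{B\in\mathcal B}F(B,w)$. The inner infimum is concave and nonnegative in $w$, so the supremum is approached at strictly positive $w$. Put $p_g=\sqrt{w_g}$. For every $0<\kappa'<\kappa$ we obtain $p>0$ with $\|p\|=1$ and
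\begin{equation}\label{eq:hard}
\inf_{B\in\mathcal B}\big\{\tr(BPBP)+\tfrac12\|b\|^2\big\}>\kappa' .
\end{equation}
The same holds under the constraint $b=0$ for every $0<\kappa'<\kappa_u$, trivially so if the constraint is infeasible.

Choose the basis $Q$ so that $Q'PQ=I$, and write $B=QAQ'$ with $A$ symmetric. Let $\mathcal T\delta=Q'\Delta Q$. Then
\[
\tr(BPBP)=\|A\|_F^2,\qquad b=\mathcal T^\ast A-\one,\qquad J_p(\delta)=\delta'T\delta,\quad\text{where }T=\mathcal T^\ast\mathcal T .
\]

\emph{Step 2: Unbiased estimators.} By Step 1, $\inf\{\|A\|_F^2:\mathcal T^\ast A=\one\}>\kappa'$. If $\one\in\operatorname{range}T$, this infimum equals $\one'T^+\one$, and we take $\delta=T^+\one$. Otherwise take $\delta\in\ker T$ with $\one'\delta\ne0$. In both cases $(\one'\delta)^2>\kappa'J_p(\delta)$.

Let $\Vh$ be unbiased with $\mathcal R=\mathcal R(\Vh)<\infty$. Apply Lemma~\ref{pre:two} to $p^0=p$ and $p^1=p+t\delta$, for small $t>0$. Under $\PP_i$ the estimator has mean $\one'p^i$, and under $\PP_0$ its variance is at most $2\mathcal R$. The Cauchy--Schwarz inequality gives
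\[
t^2(\one'\delta)^2\le2\mathcal R\,\chi^2(\PP_1\|\PP_0)\le2\mathcal R\big[\{1-t^2J_p(\delta)\}^{-1/2}-1+\eta\big].
\]
Let $\eta\to0$, divide by $t^2$, and let $t\to0$. This yields $(\one'\delta)^2\le\mathcal R\,J_p(\delta)$. Hence $J_p(\delta)>0$ and $\mathcal R>\kappa'$, which proves (i).

\emph{Step 3: All estimators.} The left side of \eqref{eq:hard} is a ridge problem with value $\one'(T+2I)^{-1}\one$. Take $\delta$ proportional to $(T+2I)^{-1}\one$, scaled so that $J_p(\delta)+2\|\delta\|^2=1$. Then $(\one'\delta)^2>\kappa'$.

Let $\delta^+$ and $\delta^-$ be the positive and negative parts of $\delta$. Put $p^0=p+0.85\,\delta^-$ and $p^1=p+0.85\,\delta^+$. By \eqref{eq:mono}, $J_{p^0}(p^1-p^0)\le0.85^2<3/4$. Also $\|p^i\|\le1+0.85/\sqrt2<1.61$, so
\[
|\one'(p^1-p^0)|/2\ge0.425\sqrt{\kappa'}\ge0.26\sqrt{\kappa'}\,\|p^i\| .
\]
Take $\kappa'$ close enough to $\kappa$ that $0.26\sqrt{\kappa'}\ge\sqrt\kappa/4$. Lemma~\ref{pre:two} gives the probability bound. It follows that $\mathcal R(\Vh)\ge\frac14\cdot\frac\kappa{16}\cdot\frac12=\kappa/128$.
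\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Part (i) follows from Theorem~\ref{thm:minimax}(ii) and Chebyshev's inequality, since $V/\sqrt{G^\ast}=\|p\|$.

\medskip
\emph{Part (ii).} Choose $y=Z\theta^\ast$ with $\|y\|_1=1$ and $\|y\|_\infty=\lambda$. Let $p_g=|y_g|$, so that $V=1$. Let $\PP_0$ and $\PP_1$ have covariance $\Sigma(p,t')$ and coefficients $0$ and $\theta^\ast/2$. The shift in $z$ vanishes wherever $p_g=0$. By \eqref{eq:coords}, the Kullback--Leibler divergence is $(1+\|Z_\perp\theta^\ast\|^2/t')/8$. For large $t'$, Pinsker's inequality bounds the total variation distance by $0.3$.

The oracle equals $\|z\|^2$ under $\PP_0$ and $\|z-y/2\|^2$ under $\PP_1$. These two functions of the data differ by $y'z-\|y\|^2/4$. Under $\PP_0$ the difference is normal with variance $\sum_g|y_g|^3\ge\lambda^3$. It is therefore at most $\lambda^{3/2}/4$ in absolute value with probability below $0.2$. Outside that event no number is within $\lambda^{3/2}/8$ of both functions. The two error probabilities thus sum to at least $1-0.2-0.3=1/2$.

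If $\lambda\to0$, then $G\to\infty$ by Lemma~\ref{lem:bounds}(iii). The matrix $L$ of that lemma has rank at most $m$. Applying (F4) with any fixed $\epsilon<1/4$, and then letting $\epsilon\to0$, gives $m/\log G\to\infty$.

\medskip
\emph{Part (iii).} Necessity follows from (i) and (ii). Suppose that $\kappa\le\bar\kappa$ and $\lambda\to0$. Write $B=B^\star$. We first show that $\Vh_1$ in \eqref{eq:corrected} satisfies $\Vh_1-V_o=o_p(V)$ along an arbitrary sequence of laws in $\mathcal P$. The construction is equivariant under scaling by powers of two, so we may assume $1\le V<4$.

\emph{Step 1: Scale.} Since $BZ=LZ=0$, the vectors $u$ and $e=\widetilde s-s$ are linear in $s$, and $\E e_g^2\le4\lambda^2$. Let $q_g=\Var(u_g)$. If $|b_g|\le1/2$, then $q_g=\{(B\odot B)p\}_g$. There are at most $8\bar\kappa$ other indices, and for them $q_g\le(1+\lambda)^2V$. Once $\lambda\le1/2$, therefore,
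\[
q_g\ge p_g/4\ \text{ for all }g,\qquad\|q\|\le C .
\]
We have $\E\|u\|_\infty^4\le3\|q\|^2$ and $\E|\Vh_B|\le C$, so $\widehat\sigma=O_p(1)$.

Along a subsequence with $\max_gp_g\to0$, Lemma~\ref{lem:quad} gives $\Vh_B-V\xrightarrow{p}0$. Along a subsequence with $\max_gp_g$ bounded below, some $u_g$ is normal with variance bounded below. Hence $1/\widehat\sigma=O_p(1)$ as well.

With arbitrarily high probability, $\widehat\sigma$ thus lies in a fixed finite set. It suffices to prove the claim with $\widehat\sigma$ replaced by each fixed $\sigma>0$. Constants below may depend on $\sigma$ and $\bar\kappa$.

\emph{Step 2: Selection.} Put $t=\tau\sigma$, $S=\{g:|s_g|>t\}$ and $S_+=\{g:q_g\ge\tau^{72}\}$. The set $S_+$ is nonrandom, and $|S_+|\le C\tau^{-144}$. Consider four events.
\begin{enumerate}[(a)]
\item Some $g\notin S_+$ has $|u_g|>\tau^9\sigma$. By Markov's inequality for sixth moments, its probability is at most $C\tau^{-54}\sum_{g\notin S_+}q_g^3\le C\tau^{18}$.
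\item Some $g\in S$ has $|u_g|\le\tau^9\sigma$. For a given $g$ with $p_g>0$, the probability is at most $\min(Cp_g^4\tau^{-8},\,C\tau^9p_g^{-1/2})$. The geometric mean of these bounds is $Cp_g^{7/4}\tau^{1/2}$. The sum over $g$ is at most $C\tau^{1/2}$.
\item $\|e_{S_+}\|>\tau^7$. Since $\E\|e_{S_+}\|^2\le C\lambda^2\tau^{-144}=C\tau^{16}$, its probability is at most $C\tau^2$.
\item Some $g$ has $\big||s_g|-t\big|\le\tau^7$. The $\mathcal N(0,p_g)$ density at $x$ is at most $Cp_g/|x|^3$. For small $\tau$ the probability is therefore at most $C\tau^4$.
\end{enumerate}
With probability tending to one, none of these occurs. Suppose so. If $g\in S$, then $|u_g|>\tau^9\sigma$, hence $g\in S_+$, hence $|\widetilde s_g|\ge|s_g|-\tau^7>t$. If $g\in\widehat S$, then $g\in S_+$ and $|s_g|>t-\tau^7$, hence $|s_g|>t$. Thus $\widehat S=S\subset S_+$.

\emph{Step 3: Remainder.} We have $|S|\le V_o/t^2$ and $\|E\|_{\max}\le C$. On the event just described, replacing $\widetilde s$ by $s$ in the sum in \eqref{eq:corrected} changes $\Vh_1$ by at most
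\[
C|S|\,\tau^7(2\|s\|+\tau^7)=O_p(\tau^5).
\]
Therefore
\[
\Vh_1-V_o=\sum_{g\notin S}b_gs_g^2+\sum_{\substack{g\ne h\\(g,h)\notin S\times S}}B_{gh}s_gs_h+o_p(1).
\]
Let $c_g=s_g^21\{g\notin S\}$, so that $\|c\|\le t\sqrt{V_o}$. The first sum is at most $\sqrt{2\bar\kappa}\,\|c\|$ in absolute value.

The set $S$ depends only on $(|s_g|)_g$. Given these magnitudes, the signs are independent and symmetric. The second sum then has conditional mean zero and conditional variance at most
\[
4\sum_{g,h}B_{gh}^2c_gs_h^2\le4\bar\kappa\,t\,V_o^{3/2}.
\]
Both sums are $o_p(1)$, so $\Vh_1$ is first-order equivalent.

\emph{Step 4: Both properties at once.} There is a sequence $\eta\to0$ such that the interval $\mathcal I=[(1-\eta)|\Vh_1|,(1+\eta)|\Vh_1|]$ contains $V_o$ with probability tending to one, uniformly over $\mathcal P$. Let $\Vh$ be the point of $\mathcal I$ nearest to $\Vh_B$. When $V_o\in\mathcal I$,
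\[
|\Vh-V_o|\le\min\big\{|\Vh_B-V_o|,\ 2\eta V_o/(1-\eta)\big\}.
\]
The second bound gives first-order equivalence. The first, with Lemma~\ref{lem:quad} and $\Var(V_o)=2\|p\|^2$, gives the oracle rate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:t}]
(i) Theorem~\ref{thm:iff}(ii) gives $G\to\infty$. Let $T_o=\one's/\|s\|$. The squared Student statistic of $s_1,\dots,s_G$ is $(G-1)T_o^2/(G-T_o^2)$. By (F6), for each $\alpha'\le0.083$ there are $c_G\to\Phi^{-1}(1-\alpha'/2)$ with $\PP(|T_o|>c_G)\le\alpha'$ for all $p$. Equality holds when the $p_g$ are equal. Since $\Vh/V_o\to1$ uniformly in probability, the claim follows by taking $\alpha'$ slightly above and slightly below $\alpha$.

(ii) Lindeberg's condition implies $\one's/\sqrt V\xrightarrow{d}\mathcal N(0,1)$, $V_o/V\xrightarrow{p}1$ and $G^\ast\to\infty$. Lemma~\ref{lem:quad} gives $\E|\Vh_B-V_o|/V\le2\sqrt{\rho(B)/G^\ast}\to0$. The last claim uses $\rho(\Pi)\le1+d/2$.
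\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:within}]
Normalize $v_g=(\iota_1-\iota_0)/\sqrt2$, as in Section~\ref{sec:motivation}. Then $\col(Z)=\operatorname{span}(\one,\varepsilon)$. The matrix $B=\frac G{G-2}\Pi$ has unit diagonal, $\rho(B)=G/(G-2)$ and $\|B-I\|_{\max}\le2/(G-2)$. The positive claim follows from Lemmas~\ref{lem:quad} and~\ref{lem:bounds}(ii) and Theorem~\ref{thm:minimax}(i).

In the three cases, $V$ equals $G$, $G$ and $G(1+N/4)$. Suppose that a within-cluster estimator $Y'AY$, with $A$ symmetric, is consistent uniformly in $\theta$ in all three.

\emph{Step 1: Invariance.} Suppose $A\bX\theta\ne0$ for some $\theta$. Under $\Sigma^{(0)}$ and coefficients $t\theta$, $|Y'AY|$ diverges in probability as $t\to\infty$. Uniformity therefore forces $A\bX=0$ for all large $G$. The estimator is then unchanged when $Y$ is replaced by $\widehat U$. So it equals $\sum_g\widehat U_g'D_g\widehat U_g$ for symmetric matrices $D_g$, and $A=M\diag(D_g)M$. By (F2), its bias is $o(V)$ and its variance is $o(V^2)$ in each case.

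\emph{Step 2: The means.} The space $\col(\bX)$ is spanned by $\one\otimes\iota_0$, $\one\otimes\iota_1$ and $\varepsilon\otimes\iota_1$. Hence $M(c\otimes\iota_0)=(c-\bar c\,\one)\otimes\iota_0$ for $c\in\R^G$ with average $\bar c$. Let $\bar D=G^{-1}\sum_g\iota_0'D_g\iota_0$, and let $e_g$ be the coordinate vectors of $\R^G$. The means under $\Sigma^{(2)}$ and $\Sigma^{(0)}$ differ by
\[
\frac N2\sum_g(e_g\otimes\iota_0)'A(e_g\otimes\iota_0)=\frac N2(G-1)\bar D .
\]
This must equal $(1+o(1))GN/4$. Thus $\bar D\to1/2$.

\emph{Step 3: The variance.} Under $\Sigma^{(1)}$, the unit vector $y=\varepsilon\otimes(\iota_0+\iota_1)/\sqrt{2G}$ is an eigenvector of $\Sigma=\Var(U)$ with eigenvalue $N+1$. Since $My=\varepsilon\otimes\iota_0/\sqrt{2G}$, we have $y'Ay=\bar D/2$. Consequently
\[
\frac{\Var(\Vh)}{V^2}=\frac{2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2}{G^2}\ge\frac{2(N+1)^2(y'Ay)^2}{G^2}\ge\Big(\frac18+o(1)\Big)\frac{N^2}{G^2}.
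\]
This contradicts Step 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
We use the representation of Lemma~\ref{pre:law}.

\medskip
\emph{Part (i).} If $\limsup d/G\ge1$, the nonrandom lower bound $G/(m+2)$ for $\kappa$ is unbounded. Theorem~\ref{thm:minimax}(ii) then excludes the oracle rate.

Otherwise $\epsilon_G=O(G^{-1/2})$ in Lemma~\ref{pre:construct}, uniformly in $N$. Let $E=B-I$. Taking $q=2$, $4$ and $10$ gives
\[
\|b\|^2=O_p(1),\qquad\sum_{g,h}E_{gh}^4=O_p(1),\qquad\|E\|_{\max}=O_p(G^{-3/10}).
\]
Since $B\odot B=I+2\diag b+E\odot E$, we get $\rho(B)=O_p(1)$. The minimum of the convex criterion $\rho(B)+G^{1/4}\|B-I\|_{\max}$ over $\mathcal B$ is therefore $O_p(1)$. Its minimizer of least Frobenius norm is a function of the design. By Lemma~\ref{lem:quad} it gives an oracle equivalent estimator.

\medskip
\emph{Part (ii).} Let $\mu=m/G\to1-\phi$. By Lemma~\ref{lem:bounds}(i), it suffices to show $\kappa_u\le1/\mu+o_p(1)$. Bernstein's inequality gives $\max_g|\xi_g-1|\xrightarrow{p}0$, so $\|\omega\|_\infty=O_p(1/G)$.

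Let $\Pi_0$ project onto $\col(\Pi_\nu\Gamma)$, and let $T=\Pi_0\odot\Pi_0$. Given $\nu$, for a unit vector $y\perp\nu$, the variable $y'\Pi_0y$ is $\mathrm{Beta}(m/2,(G-1-m)/2)$, or equals one if $m=G-1$. By (F7), polarization and a union bound,
\begin{equation}\label{eq:incoh}
\|\Pi_0-\mu I\|_{\max}=O_p\big(\sqrt{\log G/G}\big).
\end{equation}
For any $\delta$, $\|\Pi_\nu\Delta\Pi_\nu-\Delta\|_F\le3\|\omega\|_\infty^{1/2}\|\delta\|$. Hence
\[
(\delta'T\delta)^{1/2}=\|\Pi_0\Delta\Pi_0\|_F\ge\frac{\|\Gamma'\Pi_\nu\Delta\Pi_\nu\Gamma\|_F}{\|\Gamma\|_{\op}^2}\ge\frac{\|\Gamma'\Delta\Gamma\|_F}{\|\Gamma\|_{\op}^2}-3\|\omega\|_\infty^{1/2}\|\delta\| .
\]
By (F5), $\|\Gamma'\Delta\Gamma\|_F\ge(1-o_p(1))m\|\delta\|$ uniformly in $\delta$. By (F3), $\|\Gamma\|^2_{\op}=O_p(G)$. So $T$ is invertible with probability tending to one, and $\|T^{-1}\|_{\op}=O_p(1)$.

Write $c=T^{-1}\xi=\one/\mu+e$. Then $Te=\varrho$, where $\varrho_g=\xi_g-\Pi_{0,gg}/\mu$. We have $\|\varrho\|_\infty=o_p(1)$ and $\|e\|^2=O_p(\|\varrho\|^2)=O_p(G/N+\log G)$. Row $g$ of this equation and \eqref{eq:incoh} give, uniformly in $g$,
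\[
\Pi_{0,gg}^2|e_g|\le\|\varrho\|_\infty+\Big(\sum_{h\ne g}\Pi_{0,gh}^4\Big)^{1/2}\|e\|\le\|\varrho\|_\infty+\max_{h\ne g}|\Pi_{0,gh}|\,\|e\|=o_p(1).
\]
Thus $\|e\|_\infty=o_p(1)$.

With probability tending to one, $B=D_\nu^{-1}\Pi_0\diag(c)\Pi_0D_\nu^{-1}$ is a positive semidefinite element of $\mathcal B$ with unit diagonal. Its operator norm is at most $1/\mu+o_p(1)$. The row sums of $B\odot B$ are $(B^2)_{gg}\le\|B\|_{\op}$, which proves the claim.

\medskip
\emph{Part (iii).} If $m/\log G$ is bounded along a subsequence, (F4) applied to $L$ bounds $\lambda$ below by a positive constant along it. Theorem~\ref{thm:iff}(ii) then excludes first-order equivalence.

If $m/\log G\to\infty$, take $B=QQ'/m$. Bernstein's inequality and a union bound show that $\widetilde E=D_\nu^{-1}(\Gamma\Gamma'/m)D_\nu^{-1}-I$ has $\|\widetilde E\|_{\max}\xrightarrow{p}0$. By \eqref{eq:center},
\[
\|B-I\|_{\max}\le4\|\widetilde E\|_{\max}+3\|\omega\|_\infty\xrightarrow{p}0 .
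\]
By Lemma~\ref{lem:quad}, a minimizer of $\|B-I\|_{\max}$ over $\mathcal B$ gives a first-order equivalent estimator.

\medskip
\emph{Part (iv).} Note that $\varsigma(1+2/N)=1/2+2/N$. If $m\ge G^{\varsigma+\epsilon}$, then $\epsilon_G\le G^{-\epsilon}$. Lemma~\ref{pre:construct} with $q>2/\epsilon$ gives $\|B-I\|_{\max}=O_p(G^{2/q-\epsilon})=o_p(1)$. We conclude as in (iii).

Now let $m=O(G^\varsigma)$. Choose an integer $m_1\asymp G^\varsigma$ with $m_1\ge4m$. Let $S$ index the $m_1$ smallest $\xi_g$, and let $\bar\xi=\max_{g\in S}\xi_g$. For fixed $N$ there is $c_N>0$ with $\PP(\xi_1<x)\ge c_Nx^{N/2}$ for $x\le1$. Chebyshev's inequality for the binomial count gives $\bar\xi=O_p\{(m_1/G)^{2/N}\}$.

Let $\psi_g=\pm1$ according as $\xi_g$ is above or below its population median, and put
\[
p_g=\frac{\xi_g}G+\frac{1\{g\in S\}}{m_1},\qquad\delta_g=\frac{\psi_g\xi_g}G .
\]
Then $\one'p\xrightarrow{p}2$, $\one'\delta\xrightarrow{p}\E\psi_1\xi_1>0$, $|\delta_g|\le p_g$ and $\|p\|\xrightarrow{p}0$.

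We claim that $J_p(\delta)=O_p(1)$. This is trivial if $m=0$. Otherwise condition on $\xi$. The rows of $\Pi_\nu\Gamma$ in $S$ form an $m_1\times m$ matrix with independent centered Gaussian columns. Their covariance matrix is $I-\nu_S\nu_S'/\|\nu\|^2\succeq(1-m_1/G)I$. Also $p_g/\xi_g\ge1/(m_1\bar\xi)$ on $S$. By (F3), for some $c>0$ and with probability tending to one,
\[
Q'PQ\succeq(c/\bar\xi)\,I .
\]
Next, $Q'\Delta Q=G^{-1}\Gamma'F\Gamma$ with $F=\Pi_\nu\diag(\psi)\Pi_\nu$. We have $\|F\|_F^2\le G$ and $|\tr F|\le|\one'\psi|+1=O_p(\sqrt G)$. Therefore
\[
\E\big[\|\Gamma'F\Gamma\|_F^2\mid\xi\big]=m(\tr F)^2+m(m+1)\|F\|_F^2=O_p(m_1^2G).
\]
Combining these bounds,
\[
J_p(\delta)\le\|(Q'PQ)^{-1}\|_{\op}^2\|Q'\Delta Q\|_F^2=O_p\Big\{\Big(\frac{m_1}G\Big)^{4/N}\frac{m_1^2}G\Big\}=O_p(1).
\]

Fix $t\in(0,1)$ so small that $J_p(t\delta)<3/4$ with design probability at least $1/2$ for all large $G$. On that event, apply Lemma~\ref{pre:two} to $p$ and $p+t\delta$. In the worst case over these two variance patterns, every estimator misses $V$ by at least $t\one'\delta/2$ with probability at least $1/4$. This error is a nonvanishing fraction of $V$. Under both patterns $\Var(V_o)/V^2\xrightarrow{p}0$, so the oracle is consistent. Hence no estimator is first-order equivalent.
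\end{proof}

\end{document}
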